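\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Capacity Results and Collision Resolution for the Strongly Asynchronous Massive Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Strongly Asynchronous Slotted Massive Access Channel (SAS-MAC) of Shahi, Tuninetti and Devroye, each of $e^{n\nu}$ users sends one of $e^{nR}$ messages in one of $e^{n\alpha}$ blocks of length $n$. The receiver must recover the block and the message of every user. For finite alphabets and identical user channels, we determine the capacity region in the range $0<\nu<\alpha/2$, $R\ge\nu$, with a strong converse. In the same range we give a criterion for arbitrary user channels that is sharp up to subexponential factors. It was open whether positive exponents are possible for $\alpha/2\le\nu\le\alpha$, where users collide. For every channel that is symmetric in the users and has positive single-user capacity, we show that a ratio $\nu/\alpha$ admits positive exponents if and only if it is less than one. For the noisy modulo-two adder channel we determine the capacity region for all $\alpha>0$ and $R\ge\nu>0$, collisions included. For $R<\nu$ our bounds need not meet.
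\end{abstract}

\section{Introduction}
An access point that serves many sporadically active sensors has to learn when each packet was sent, who sent it, and what it says. The SAS-MAC of Shahi, Tuninetti and Devroye~\cite{STD} models these tasks together. It has $K=e^{n\nu}$ users, $A=e^{n\alpha}$ blocks and $M=e^{nR}$ messages per user. Every user transmits once, in a random block, and a mistake about any user counts as an error. The question is which triples $(R,\alpha,\nu)$ allow a vanishing error probability.

Under this criterion the users with atypical noise decide the outcome. For channel $Q$ and input composition $P$, about $e^{nu}$ users see the empirical channel $V$, where $u=\nu-D(V\|Q|P)$. We show that it is the size of this group, and not of the whole population, that sets the cost of identifying its members. This leads to matching bounds.

\subsection{Past work}
Communication under strong asynchronism was studied for one user in~\cite{TCW}, and random coding exponents for its slotted version were found in~\cite{Merhav}. Exponentially many asynchronous users appear in~\cite{TCC}, under a per-user error criterion. A global criterion for one user who transmits exponentially often was considered in~\cite{STDb}.

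To our knowledge, the best bounds for the SAS-MAC are those of~\cite{STD}, to whose arXiv version we refer throughout. Its Theorems~2--4 state inner bounds for identical channels, polynomially many channels and arbitrary channels, all in the collision-free range $\nu<\alpha/2$. Its Theorem~5 is an outer bound with a code-dependent term, and its Theorem~6 excludes $\nu>\alpha$. The bounds are not shown to meet. Whether positive exponents exist for $\alpha/2\le\nu\le\alpha$ is posed there as an open problem.

With one message per user and no idle blocks, the problem becomes bee identification, whose error exponents are bounded in~\cite{TTV,TM}. When a constant fraction of the bees is absent, the exponent is known in terms of the reliability function~\cite{TTVa}. In the noisy shuffling channel~\cite{SH} the order of the blocks is also lost, but the blocks are encoded jointly.

We borrow the decomposition of a wrong permutation into cycles from~\cite{STD,TTV,TM}. Bounding cycles by squared Bhattacharyya coefficients is the idea behind~\cite[Theorem~1]{STD}. Charging the receiver for the lost order of blocks is familiar from~\cite{SH}, and the information quantities in our collision bound are those of multiple access error exponents~\cite{LH}.

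\subsection{Contribution}
\begin{itemize}
\item For identical channels we find a single-letter capacity region on $0<\nu<\alpha/2$, $R\ge\nu$ (Theorem~\ref{thm:same}). The condition $R\ge\nu$ says that a message is at least as long as a user's name.
\item In the same range, we reduce arbitrary user channels to a Kraft-type sum, up to subexponential factors (Theorem~\ref{thm:arb}).
\item For symmetric channels and $R\ge\nu$ we give an inner bound that resolves collisions (Theorem~\ref{thm:coll}). It answers the open problem of~\cite{STD} (Corollary~\ref{cor:open}).
\item We prove two strong converses (Theorems~\ref{thm:conv} and~\ref{thm:users}). The first shows that Theorems~2 and~3 of~\cite{STD} need correction (Remark~\ref{rem:fix}). The second keeps $\nu$ a positive distance below any $\alpha>0$.
\item For the binary example of~\cite{STD} we find the capacity region for all $\alpha>0$ and $R\ge\nu>0$ (Theorems~\ref{thm:same} and~\ref{thm:add}).
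\end{itemize}

\subsection{Paper organization}
Section~\ref{sec:assign} proves a one-shot bound used in the collision-free range. Section~\ref{sec:model} defines the model. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:end} says what remains open. Three technical steps are in the Appendix.

\subsection{Notation}
Alphabets are finite and logarithms are natural. We write $[K]=\{1,\dots,K\}$ and $[a]^+=\max\{a,0\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$. Binary entropy and divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$.

\section{Massive Assignment Problem}\label{sec:assign}
\subsection{Problem Formulation}
Let $W_\star$ be a distribution on a finite set $\mathcal Z$. For $i\in[K]$ and $m\in[M]$, let $W_{i,m}$ be a distribution on $\mathcal Z$ and let $\mathcal A_{i,m}\subseteq\mathcal Z$. The pairs $(W_{i,m},\mathcal A_{i,m})$ are random, independent and known to the decoder, and their law may depend on $i$ but not on $m$.

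An assignment $\omega$ gives each user $i$ a message $m_i$ and a block $t_i\in[A]$, with the $t_i$ distinct. The decoder sees one independent sample per block, drawn from $W_{i,m_i}$ in block $t_i$ and from $W_\star$ in the other blocks. It must recover $\omega$. Define the nonnegative vectors and matrices
\[
\psi_{i,m}:=\sqrt{W_{i,m}}\,\one_{\mathcal A_{i,m}},\quad
\psi_\star:=\sqrt{W_\star},\quad
\mu_i:=\E\psi_{i,1},\quad
\rho_i:=\E\psi_{i,1}\psi_{i,1}^{\top}.
\]

\subsection{Upper bound on the probability of error}
\begin{theorem}\label{thm:oneshot}
There is a decoder whose average error probability, for every $\omega$, is at most
\[
\sum_{i}\Big(1-\E\|\psi_{i,1}\|^2+M\|\mu_i\|^2+2AM\,\E\langle\psi_\star,\psi_{i,1}\rangle^2\Big)
+4\Big(\sum_i\big(M\|\mu_i\|^2+\|\rho_i\|_{\mathrm F}\big)\Big)^2 .
\]
\end{theorem}

\begin{proof}
Let $\Psi_\omega(z)$ be the product over the blocks $t$ of $\psi_{i,m_i}(z_t)$ if $t=t_i$, and of $\psi_\star(z_t)$ if $t$ is idle. The decoder maximizes $\Psi_\omega(z)$. The true assignment has $\Psi_\omega=0$ with probability at most $\sum_i(1-\E\|\psi_{i,1}\|^2)$. Otherwise $\Psi_\omega^2$ is the true likelihood, so for a fixed competitor $\omega'$,
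\[
\mathbb P[\Psi_{\omega'}\ge\Psi_\omega>0]\le\E\sum_z\Psi_\omega(z)\Psi_{\omega'}(z).
\]
The sum factors into one inner product per block, and each is at most one.

For each user on which $\omega$ and $\omega'$ differ, draw an arrow from its old block to its new block. The arrows form disjoint loops, cycles and paths, and each path ends in an idle block. The ratio $\Psi_{\omega'}/\Psi_\omega$ factors over these components, and each component alone defines an assignment. It therefore suffices to consider competitors with one component. The loops contribute at most $\sum_iM\|\mu_i\|^2$.

Put
\[
B_i:=\E\sum_{m}\psi_{i,m}\psi_{i,m_i}^\top=(M-1)\mu_i\mu_i^\top+\rho_i,\qquad B:=\sum_iB_i .
\]
These matrices are positive semidefinite with nonnegative entries. Consider a component with users $i_1,\dots,i_r$, in which $i_{j+1}$ takes the old block of $i_j$. Sum over the new messages and use the independence of the users. A cycle contributes at most $\tr(B_{i_1}\cdots B_{i_r})$. A path into a given idle block contributes at most $\psi_\star^\top B_{i_1}\cdots B_{i_r}\psi_\star$. If $\|B\|_{\mathrm F}\le1/2$, cycles and paths together contribute at most
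\[
\sum_{r\ge2}\tr B^r+A\sum_{r\ge1}\psi_\star^\top B^r\psi_\star\le2\|B\|_{\mathrm F}^2+2A\,\psi_\star^\top B\psi_\star .
\]
If $\|B\|_{\mathrm F}>1/2$, then $4\|B\|_{\mathrm F}^2>1$ bounds any probability. Finally, $\psi_\star^\top B_i\psi_\star\le M\E\langle\psi_\star,\psi_{i,1}\rangle^2$ and $\|B_i\|_{\mathrm F}\le M\|\mu_i\|^2+\|\rho_i\|_{\mathrm F}$.
\end{proof}

\section{SAS-MAC problem}\label{sec:model}
\subsection{Special Notation}
For an input distribution $P$ and a channel $V$, the output distribution is $[PV]$, the mutual information is $I(P,V)$, and the conditional divergence from $Q$ is $D(V\|Q|P)$. Type classes and shells are $T(P)$ and $T_V(x^n)$. We use the standard estimates of~\cite[Chapter~2]{CK}: there are polynomially many types, $|T_V(x^n)|=e^{nH(V|P)-o(n)}$, and $Q^n(T_V(x^n)|x^n)=e^{-nD(V\|Q|P)-o(n)}$ for $x^n\in T(P)$. Moreover, the uniform law on $T(P)$ is at most $e^{o(n)}P^n$. The error terms depend only on $n$ and the alphabet sizes.

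\subsection{SAS-MAC Problem Formulation}
The model is that of~\cite{STD}. The channel is memoryless, with input alphabet $\X$ for each user, idle symbol $\star\in\X$, and output alphabet $\Y$. User $i\in[K]$ has codewords $x_i^n(m)$, $m\in[M]$. It sends $x_i^n(m_i)$ in block $t_i\in[A]$ and $\star$ elsewhere. The \emph{configuration} $\omega=((t_i,m_i))_{i\in[K]}$ is uniform over all $(AM)^K$ values, and $P_e^{(n)}$ is the probability that the decoder does not output $\omega$.

A triple $(R,\alpha,\nu)$ is achievable if $P_e^{(n)}\to0$ for some codes with $M=e^{nR}$, $A=e^{n\alpha}$ and $K=e^{n\nu}$. Rounding these numbers affects only constants and is ignored. The capacity region is the closure of the set of achievable triples.

The channel seen when only user $i$ is active is $Q_i$. It may depend on $n$. The output distribution $Q_\star$ when all users are idle is fixed. For given $R$ and $\alpha$, define
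\begin{align}
\Lambda(P,V)&:=\min\{I(P,V),\ D(V\|Q_\star|P)-\alpha\},\notag\\
E(P,Q)&:=\min_V\big\{D(V\|Q|P)+[\Lambda(P,V)-R]^+\big\},\qquad E(Q):=\sup_PE(P,Q),\label{eq:E}\\
F(P,Q)&:=\min_{X\sim P,\,X'\sim P}\Big\{\tfrac12I(X;X')-\E\log\sum_y\sqrt{Q(y|X)Q(y|X')}\Big\}.\notag
\end{align}
The last minimum is over couplings. Taking $V=Q$ gives $E(Q)\le\log|\X|$. Also, $E(Q)$ is $1$-Lipschitz in $R$ and in $\alpha$. The next lemma, proved in Appendix~\ref{app:round}, lets us work with types.

\begin{lemma}\label{lem:round}
The following hold with $o(1)$ terms that are uniform in $P$ and $Q$.

(a) Every $P$ is within $O(1/n)$ of an $n$-type $P'$ with $E(P',Q)\ge E(P,Q)-o(1)$.

(b) If $P$ is an $n$-type, some conditional type $V$ attains the minimum in~\eqref{eq:E} up to $o(1)$.
\end{lemma}

\section{Main results for SAS-MAC}\label{sec:main}
We treat identical channels, arbitrary channels and collisions in turn. The two converses follow; their proofs do not use the preceding theorems. We end with additive channels.

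\subsection{Users with Identical Channels}
\begin{theorem}\label{thm:same}
Let $Q_i=Q$ for all $i$, with $Q$ fixed, and let $0<\nu<\alpha/2$. The triple $(R,\alpha,\nu)$ is achievable if, for some $P$,
\begin{equation}\label{eq:inner}
\nu<E(P,Q)\quad\text{and}\quad\nu<\max\Big\{\frac{E(P,Q)+R}{2},\ F(P,Q)\Big\}.
\end{equation}
If $\nu>E(Q)$, then $P_e^{(n)}\to1$ for all codes. In particular, when $R\ge\nu$, the triple lies in the capacity region if and only if
\begin{equation}\label{eq:cap}
\nu\le\sup_P\min_V\Big\{D(V\|Q|P)+\big[\min\{I(P,V),\,D(V\|Q_\star|P)-\alpha\}-R\big]^+\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
For later use we let the channel $Q_i$ and the $n$-type $P_i$ depend on the user. Put $E_i:=E(P_i,Q_i)$.

\paragraph*{Codebook generation}
User $i$ draws its codewords independently and uniformly from $T(P_i)$.

\paragraph*{Probability of error analysis}
A collision has probability at most $K^2/A$. In its absence we apply Theorem~\ref{thm:oneshot} with $W_{i,m}=Q_i^n(\cdot|x_i^n(m))$ and $W_\star=Q_\star^n$. Write $D_V:=D(V\|Q_i|P_i)$, and let $\mathcal A_{i,m}$ be the union of the shells $T_V(x_i^n(m))$ with $D_V<E_i$. For these $V$ the bracket in~\eqref{eq:E} must be positive, so
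\begin{equation}\label{eq:adm}
D_V+I(P_i,V)\ge E_i+R,\qquad D_V+D(V\|Q_\star|P_i)\ge E_i+R+\alpha .
\end{equation}

Let $\psi^V$ be the part of $\psi_{i,1}$ on one such shell. It is constant on the shell, and $\|\psi^V\|^2\le e^{-nD_V}$. By Cauchy--Schwarz,
\[
\langle\psi_\star,\psi^V\rangle^2\le e^{-n(D_V+D(V\|Q_\star|P_i))}.
\]
By permutation symmetry, $\E\psi^V$ is constant on $T([P_iV])$ and zero elsewhere. Its entries have the same sum as those of $\psi^V$. Hence
\[
\|\E\psi^V\|^2=\|\psi^V\|^2\,\frac{|T_V(x_i^n(1))|}{|T([P_iV])|}\le e^{-n(D_V+I(P_i,V))+o(n)}.
\]
Now sum over the polynomially many $V$ and use~\eqref{eq:adm}. Both $M\|\mu_i\|^2$ and $AM\,\E\langle\psi_\star,\psi_{i,1}\rangle^2$ are at most $e^{-nE_i+o(n)}$. So is $1-\E\|\psi_{i,1}\|^2$, the probability of the omitted shells.

Next, $\|\rho_i\|_{\mathrm F}^2=\E\langle\psi_{i,1},\psi_{i,2}\rangle^2$. The inner product lies in $[0,1]$, so this is at most $\|\mu_i\|^2\le e^{-n(E_i+R)+o(n)}$. Alternatively, dropping the indicators and summing over the joint type of the two codewords gives the bound $e^{-2nF(P_i,Q_i)+o(n)}$. With $G_i:=\max\{(E_i+R)/2,\,F(P_i,Q_i)\}$, some code therefore satisfies
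\begin{equation}\label{eq:master}
P_e^{(n)}\le\frac{K^2}{A}+e^{o(n)}\Big[\sum_ie^{-nE_i}+\Big(\sum_ie^{-nE_i}+\sum_ie^{-nG_i}\Big)^2\Big].
\end{equation}

Take every $P_i$ to be the type of Lemma~\ref{lem:round}(a). The function $F(\cdot,Q)$ is lower semicontinuous, as one sees by passing to a convergent subsequence of minimizing couplings. Thus~\eqref{eq:inner} makes~\eqref{eq:master} vanish.

The converse is Theorem~\ref{thm:conv} with $Q_i=Q$. If $R\ge\nu$, the first condition in~\eqref{eq:inner} implies the second. Taking the closure and using the continuity of $E(Q)$ in $(R,\alpha)$ gives~\eqref{eq:cap}.
\end{proof}

\begin{remark}
Without the term containing $\alpha$, the right side of~\eqref{eq:cap} is the random coding exponent $E_r(R)$. Decoding each block separately with a random code would ask for $\nu<E_r(R+\nu)$. Note also that the converse holds below the critical rate. For any $R\ge0$ and $\nu<\alpha/2$, condition~\eqref{eq:inner} holds whenever $\nu<\min\{E(Q),(E(Q)+R)/2\}$. This threshold is at least half of the converse threshold.
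\end{remark}

\begin{example}\label{ex:bsc}
The example of~\cite{STD} is $Y=X_1\oplus\dots\oplus X_K\oplus Z$, with $\star=0$ and $Z\sim\mathrm{Ber}(\delta)$, $0<\delta<1/2$. Put $z=2\sqrt{\delta(1-\delta)}$ and
\[
R_0=\min_q\{d(q\|\delta)+\log2-h(q)\}=\log\frac2{1+z}.
\]
For $\nu<\alpha/2$, the region obtained there from~\cite[Theorem~4]{STD} is $\alpha+R+\nu<R_0$. For uniform $P$ and any $V$ we have $D(V\|Q|P)+I(P,V)\ge R_0$ and $D(V\|Q|P)+D(V\|Q_\star|P)\ge\log(1/z)$. So~\eqref{eq:inner} holds as soon as
\[
R+\nu<R_0,\qquad\alpha+R+\nu<\log\frac1z,\qquad\nu<F(P,Q)=\frac12\log\frac2{1+z^2}.
\]
This contains the earlier region, since $\log(1/z)\ge2R_0$ and $F(P,Q)\ge R_0/2$. For $\delta=0.11$ the three limits are about $0.299$, $0.676$ and $0.262$ bits.
\end{example}

\begin{remark}\label{rem:fix}
The decoding condition in~\cite[Theorems~2 and~3]{STD} is $R+\nu<I(P,Q)$, and it is not sufficient. In Example~\ref{ex:bsc}, let $C=\log2-h(\delta)$. For small $\nu>0$, the triple $(C-2\nu,3\nu,\nu)$ satisfies the conditions of both theorems, with uniform $P$ and their parameter $\lambda$ fixed slightly below one. Let $V$ be the binary symmetric channel whose crossover $q\in(\delta,1/2)$ solves $\log2-h(q)=C-2\nu$. Then $E(Q)\le d(q\|\delta)=O(\nu^2)<\nu$, so $P_e^{(n)}\to1$. The proofs in~\cite{STD} treat the $K$ active blocks as one random codeword of length $nK$. Two such words can differ in a single block, so they are not independent.
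\end{remark}

\subsection{Users with no restriction on their channels}
Define the Kraft-type sum $\Sigma_n:=\sum_{i=1}^Ke^{-nE(Q_i)}$.

\begin{theorem}\label{thm:arb}
Let $0<\nu<\alpha/2$ and $R\ge\nu$, and let the $Q_i$ be arbitrary. The triple $(R,\alpha,\nu)$ is achievable if $\limsup_n\frac1n\log\Sigma_n<0$, and it is not achievable if $\limsup_n\frac1n\log\Sigma_n>0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:round}(a), choose types $P_i$ with $E_i\ge E(Q_i)-o(1)$ uniformly in $i$. Cauchy--Schwarz gives $(\sum_ie^{-nG_i})^2\le(K/M)\sum_ie^{-nE_i}$. Since $K\le M$, the first claim follows from~\eqref{eq:master}. The second follows from Theorem~\ref{thm:conv}.
\end{proof}

For example, suppose there are polynomially many channels $W_j$, with $e^{n\nu_j}$ users on $W_j$. Then the criterion is $\nu_j<E(W_j)$ for all $j$, with a uniform margin. Each class is limited as if it were alone.

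\subsection{Users that collide}
Call the SAS-MAC \emph{symmetric} if, for each $\ell$, any $\ell$ active users see one fixed channel $Q^{(\ell)}(y|x_1,\dots,x_\ell)$ that is invariant under permutations of its inputs (compare~\cite{YKE}). Thus $Q^{(0)}=Q_\star$, and setting an input of $Q^{(\ell)}$ to $\star$ gives $Q^{(\ell-1)}$. Put
\[
\nu_\ell:=\ell\nu-(\ell-1)\alpha .
\]
For $\nu<\alpha$, about $e^{n\nu_\ell}$ blocks hold $\ell$ users. The largest $\ell$ with $\nu_\ell\ge0$ is $L:=\lfloor\alpha/(\alpha-\nu)\rfloor$.

Let $\mathcal V_\ell(P)$ be the set of joint distributions of $(X_1,\dots,X_\ell,Y)$ in which each $X_j$ has law $P$. For $V\in\mathcal V_\ell(P)$ and $S\subseteq[\ell]$, let $V_{-S}\in\mathcal V_{\ell-|S|}(P)$ be the marginal with $X_S$ deleted. Define
\[
u(V):=\nu_\ell-D(V\|P^{\ell}\times Q^{(\ell)}),\qquad J_V(S):=|S|H(P)-H_V(X_S|X_{S^c},Y)\ge0 .
\]

\begin{theorem}\label{thm:coll}
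Consider a symmetric SAS-MAC with $0<\nu<\alpha$ and $R\ge\nu$. The triple $(R,\alpha,\nu)$ is achievable if some $P$ has the following property. For all $\ell\in[L]$, all $V\in\mathcal V_\ell(P)$ with $u(V)\ge0$, and all $S\subseteq[\ell]$ of size $s\ge1$,
\begin{equation}\label{eq:coll}
sR+\max\big\{s\,u(V),\ u(V_{-S})+\max\{s-1,1\}\,u(V)\big\}<J_V(S).
\end{equation}
\end{theorem}

\begin{proof}
Choose $n$-types $P_n\to P$. Jointly in $V$ and its input marginal, $u$ is upper semicontinuous and $J$ is continuous. By compactness there is $\eta>0$ such that, for large $n$, \eqref{eq:coll} holds with slack $\eta$ for all $V\in\mathcal V_\ell(P_n)$ with $u(V)\ge-\eta$. Put $\epsilon:=\eta/(12L)$.

\paragraph*{Codebook generation}
All codewords are independent and uniform on $T(P_n)$.

\paragraph*{Decoder}
Given a configuration, list the users of each block in increasing order. The type of the block is the joint type of their codewords and its output. Call the configuration \emph{plausible} if no block has more than $L$ users and each type $V$ occurs in at most $e^{n(u(V)+\epsilon)}$ blocks. The decoder outputs a plausible configuration of largest likelihood.

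\paragraph*{Probability of error analysis}
Some block has more than $L$ users with probability at most $e^{n\nu_{L+1}}\to0$. The expected number of blocks of type $V$ is at most $e^{nu(V)+o(n)}$. By Markov's inequality, the true configuration $\omega$ is plausible with probability tending to one. The remaining error probability is at most
\begin{equation}\label{eq:bhat}
\E\sum_{\omega'\ne\omega}\sum_y\sqrt{p(y|\omega)p(y|\omega')}\;\one\{\omega\text{ and }\omega'\text{ are plausible}\}.
\end{equation}

{\bf Counting step.}
A user is \emph{changed} if its block or message differs between $\omega$ and $\omega'$. A block is \emph{affected} if it holds a changed user under $\omega$ or under $\omega'$. Suppose there are $k\le2K$ affected blocks and $r\le Lk$ changed users, of whom $f$ change their message. Put $\theta:=\frac1n\log k$. Label the affected blocks by $t\in[k]$, in any of the $k!$ ways. The \emph{pattern} of the labelled pair records:
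\begin{itemize}
\item the types $V_t,V_t'$ of block $t$ under $\omega,\omega'$, and so its numbers of users $\ell_t,\ell_t'$;
\item the sets $U_t\subseteq[\ell_t]$ and $U_t'\subseteq[\ell_t']$ of positions held by changed users;
\item the bijection from their old positions to their new ones, and which of them change message.
\end{itemize}
For given $k$ and $r$ there are at most $k^re^{k\,o(n)}$ patterns. Here and below, $o(n)$ is uniform in $k$. We keep only patterns in which each type $V$ occurs at most $e^{n(u(V)+\epsilon)}$ times among the $V_t$, and likewise among the $V_t'$. We then drop the indicator in~\eqref{eq:bhat}, so that the unaffected blocks sum to one.

Fix a pattern. Choose the $k$ blocks, their users under $\omega$, and the new messages. Each chosen user lies in the chosen block with probability $1/A$. So the expected number of labelled competitors that fit the pattern, apart from its types, is at most
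\[
A^k(K/A)^{\sum_t\ell_t}M^f=\exp\Big\{n\Big(\sum_t\nu_{\ell_t}+fR\Big)\Big\}.
\]
For one such competitor, let $\pi$ be the probability, over codebook and noise, that all $2k$ types are as prescribed when $\omega$ is sent. Let $\pi'$ be the same probability when $\omega'$ is sent. On this event both likelihoods of the affected blocks are constant. The competitor therefore contributes $\sqrt{\pi\pi'}$.

{\bf Ordering step.}
A user that moves and keeps its message places the same codeword in two blocks. For each such user draw an arc from its old block to its new block. Order the blocks so that as many arcs as possible point forward. Let $a_t^+,a_t^-$ count the forward arcs leaving and entering $t$, and let $b_t^+,b_t^-$ count the backward ones. Moving $t$ to either end of the order cannot increase the number of forward arcs. This gives the standard property of such orders,
\begin{equation}\label{eq:order}
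b_t^-\le a_t^+,\qquad b_t^+\le a_t^- .
\end{equation}
Let $S_t\subseteq U_t$ and $S_t'\subseteq U_t'$ be obtained by removing the users on backward arcs.

To bound $\pi$, expose the blocks from last to first. At block $t$, first expose its codewords under $\omega$ and its output. Only the $a_t^+$ codewords on forward arcs leaving $t$ have been seen before. Let $\lambda_t$ be the divergence of their marginal under $V_t$ from the product of copies of $P_n$. By the chain rule, the type $V_t$ has conditional probability at most $e^{n(u(V_t)-\nu_{\ell_t}+\lambda_t)+o(n)}$.

Next expose the codewords in the positions $S_t'$ under $\omega'$. None of these has been seen, and all other codewords of the block have. So the type $V_t'$ has conditional probability at most $e^{-nJ_{V_t'}(S_t')+o(n)}$. Exchanging $\omega$ with $\omega'$ and reversing the order treats $\pi'$ in the same way. Hence
\begin{align*}
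\pi&\le\exp\Big\{n\sum_t\big(u(V_t)-\nu_{\ell_t}+\lambda_t-J_{V_t'}(S_t')\big)+k\,o(n)\Big\},\\
\pi'&\le\exp\Big\{n\sum_t\big(u(V_t')-\nu_{\ell_t'}+\lambda_t'-J_{V_t}(S_t)\big)+k\,o(n)\Big\}.
\end{align*}
A single codeword always has type $P_n$, and $\nu_\ell\le\nu$ for $\ell\ge1$. Data processing therefore gives
\begin{equation}\label{eq:lambda}
\lambda_t\le\one\{a_t^+\ge2\}(\nu-u(V_t)),\qquad\lambda_t'\le\one\{a_t^-\ge2\}(\nu-u(V_t')).
\end{equation}

{\bf Summation step.}
Since $\nu_\ell$ is affine in $\ell$ and $\sum_t\ell_t=\sum_t\ell_t'$, we have $\sum_t\nu_{\ell_t}=\sum_t\nu_{\ell_t'}$. If there are $a$ forward and $b$ backward arcs, then $\sum_t|S_t|=\sum_t|S_t'|=r-b=f+a$. These identities and $k!\ge(k/e)^k$ give
\[
\frac{k^r}{k!}\,e^{n(\sum_t\nu_{\ell_t}+fR)}\sqrt{\pi\pi'}\le\exp\Big\{\frac n2\sum_t\Phi_t+k\,o(n)\Big\},
\]
where
\begin{align*}
\Phi_t&:=\gamma(V_t,S_t)+\gamma(V_t',S_t')+\lambda_t+\lambda_t'+(b_t^++b_t^-)\theta-(a_t^++a_t^-)R,\\
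\gamma(V,S)&:=u(V)-\theta+|S|(\theta+R)-J_V(S).
\end{align*}
Appendix~\ref{app:phi} uses~\eqref{eq:order} and $R\ge\nu$ to show that, for large $n$ and all patterns under consideration,
\begin{equation}\label{eq:phi}
\sum_t\Phi_t\le-k\eta/3 .
\end{equation}
So~\eqref{eq:bhat} is at most $\sum_{k\ge1}Lk\,e^{-nk(\eta/6-o(1))}$, which tends to zero.
\end{proof}

\begin{corollary}\label{cor:open}
Consider a symmetric SAS-MAC in which $Q^{(1)}$ has positive capacity, and let $\tau>0$. There is an achievable triple with $R,\alpha>0$ and $\nu=\tau\alpha$ if and only if $\tau<1$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:users} excludes $\tau\ge1$. For $\tau<1$, take $P$ uniform and $R=\nu=\tau\alpha$, and let $\alpha\downarrow0$. Then $L$ is constant, and the left side of~\eqref{eq:coll} is at most $O(\alpha)$. The condition $u(V)\ge0$ forces $V\to P^\ell\times Q^{(\ell)}$ uniformly, so $J_V(S)\to I(X_S;Y|X_{S^c})$. This limit is positive, because the output law depends on $X_S$ when all other inputs equal $\star$. Thus~\eqref{eq:coll} holds for small $\alpha$.
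\end{proof}

\subsection{Converse on the capacity region of SAS-MAC}
\begin{theorem}\label{thm:conv}
Let $\nu<\alpha$, $R\ge0$ and $\epsilon>0$, and let the $Q_i$ be arbitrary. Along any sequence of blocklengths on which $\Sigma_n\ge e^{n\epsilon}$, every sequence of codes has $P_e^{(n)}\to1$.
\end{theorem}

\begin{proof}
For each user choose a set $\mathcal M_i$ of $M':=\lceil M/(n+1)^{|\X|}\rceil$ messages whose codewords share a type $P_i$. Let $V_i$ be the conditional type given by Lemma~\ref{lem:round}(b) for $(P_i,Q_i)$. Given that user $i$ is alone in its block, let $p_i$ be the probability that $m_i\in\mathcal M_i$ and its output lies in $T_{V_i}(x_i^n(m_i))$. Then $p_i\ge e^{-nD(V_i\|Q_i|P_i)-o(n)}$, so
\[
\sum_ip_i\,e^{-n[\Lambda(P_i,V_i)-R]^+}\ge e^{-o(n)}\Sigma_n .
\]
There are polynomially many joint types. Hence some set $\mathcal I$ of users shares one joint type $(P,V)$ and satisfies, for large $n$,
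\begin{equation}\label{eq:w}
w:=\sum_{i\in\mathcal I}p_i\ge\exp\{n([\Lambda(P,V)-R]^++\epsilon/2)\}.
\end{equation}

Mark a user $i\in\mathcal I$ if it is alone in its block and the event defining $p_i$ occurs. Let $\mathcal G$ be the set of marked users and let $N=|\mathcal G|$. A given user collides with probability at most $K/A\to0$. By Markov's inequality, the lone users carry at least half of the weight $w$ with probability tending to one. Given the blocks of all users, the marks are independent. Chebyshev's inequality then gives $N\ge w/4$ with probability tending to one.

Let $\sigma$ be the size of a $V$-shell, and put
\[
\mathcal B:=\bigcup_{i\in\mathcal G}\bigcup_{m\in\mathcal M_i}T_V(x_i^n(m))\subseteq T([PV]).
\]
On the event $N\ge w/4$ we show that the decoder fails whether $\mathcal B$ is small or large.

{\bf Small union: $|\mathcal B|\le NM'\sigma/3$.}
Reveal $\mathcal G$, the set of its $N$ blocks, the blocks and messages of all other users, and the outputs of all other blocks. What remains unknown is a bijection from $\mathcal G$ to its blocks, a message in each $\mathcal M_i$, and an output in each corresponding shell. These $N!(M'\sigma)^N$ outcomes are equally likely, because $Q_i^n(y^n|x^n)$ depends only on $i$ and the joint type. The decoder is correct on at most one outcome for each tuple of outputs. Its conditional probability of success is thus at most
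\[
\frac{|\mathcal B|^N}{N!(M'\sigma)^N}\le(e/3)^N\to0 .
\]

{\bf Large union: $|\mathcal B|>NM'\sigma/3$.}
Now $|T([PV])|\ge wM'\sigma/12$. With~\eqref{eq:w} this gives $I(P,V)\ge\Lambda(P,V)+\epsilon/2-o(1)$. For large $n$ it follows that $\Lambda(P,V)=D(V\|Q_\star|P)-\alpha$. Since $Q_\star^n$ is constant on $T([PV])$,
\[
Q_\star^n(\mathcal B)\ge\frac{wM'}{12}\,e^{-nD(V\|Q_\star|P)-o(n)}\ge e^{-n\alpha+n\epsilon/2-o(n)}.
\]
The configuration and the outputs of the occupied blocks determine $\mathcal B$. Given these, the outputs of the idle blocks, of which there are at least $A-K$, are independent with law $Q_\star^n$. So at least $n$ of them lie in $\mathcal B$, with conditional probability tending to one.

Suppose an idle block has its output in $T_V(x_i^n(m))$, with $i\in\mathcal G$ and $m\in\mathcal M_i$. Move user $i$ to that block with message $m$, and leave its old block idle. The likelihood is unchanged, because the two joint types agree. The true configuration therefore ties with at least $n$ others. A decoded configuration with $n$ ties has posterior probability at most $1/(n+1)$. Hence correct decoding in this case also has vanishing probability.
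\end{proof}

\subsection{Converse on the number of users in a SAS-MAC}
Call the SAS-MAC \emph{additive} if $\X=\Y$ is an abelian group, $\star=0$, and $Y=\sum_iX_i+Z$ with independent noise of fixed law $P_Z$. For a distribution $q$ on $\Y$, put $c(q):=\log|\Y|-H(q)$.

\begin{theorem}\label{thm:users}
Let $\alpha>0$ and $R\ge0$. For any SAS-MAC, $P_e^{(n)}\to1$ unless $\nu<\alpha$ and
\begin{equation}\label{eq:users}
\ell(R+\nu_\ell)\le\log|\Y|\qquad\text{for all $\ell\ge1$ with $\nu_\ell>0$.}
\end{equation}
For an additive SAS-MAC, $P_e^{(n)}\to1$ unless, in addition,
\begin{equation}\label{eq:add}
\ell\big(R+\nu_\ell-D(q\|P_Z)\big)\le c(q)\qquad\text{for all $\ell\ge1$ and $q$ with $D(q\|P_Z)<\nu_\ell$.}
\end{equation}
\end{theorem}

In particular, every achievable triple with $\alpha>0$ has $\nu\le\alpha-\alpha/\ell+\ell^{-2}\log|\Y|$ for every $\ell$. This bound is below $\alpha$ once $\ell>\alpha^{-1}\log|\Y|$. The proof uses the following lemma from Appendix~\ref{app:occ}.

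\begin{lemma}\label{lem:occ}
If $\nu<\alpha$, $\ell\ge1$ and $\nu_\ell>0$, then with probability tending to one at least $e^{n\nu_\ell-o(n)}$ blocks hold exactly $\ell$ users.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:users}]
Suppose first that $\nu<\alpha$, and select the $N$ blocks that hold exactly $\ell$ users. Reveal these blocks, the set of their users, and everything about the other users and blocks. The number of remaining hypotheses is
\[
\frac{(\ell N)!}{(\ell!)^N}M^{\ell N}\ge(NM/e)^{\ell N},
\]
and they are equally likely. The selected outputs take at most $|\Y|^{nN}$ values. So the conditional probability of success is at most $\big(|\Y|^n/(NM/e)^\ell\big)^N$. By Lemma~\ref{lem:occ}, success has vanishing probability if~\eqref{eq:users} fails at $\ell$.

In the additive case, take types $q_n\to q$ supported within the support of $q$. Select only those blocks that hold $\ell$ users and have noise of type $q_n$. If $D(q\|P_Z)<\nu_\ell$, then $N\ge e^{n(\nu_\ell-D(q\|P_Z))-o(n)}$ with probability tending to one. Given a hypothesis, each tuple of selected outputs has probability at most $|T(q_n)|^{-N}$. So $|\Y|^n$ can be replaced by $|\Y|^n/|T(q_n)|=e^{nc(q)+o(n)}$, which gives~\eqref{eq:add}.

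Finally, let $\nu\ge\alpha$. Choose $\ell$ with $\ell\alpha>\log|\Y|$, and then $\nu'<\alpha$ so close to $\alpha$ that $\nu'$ violates~\eqref{eq:users} at $\ell$. Reveal the blocks and messages of all but the first $e^{n\nu'}$ users. The first argument applies to the remaining users, since it does not depend on the channel law in any block.
\end{proof}

\subsection{Capacity region with collisions for additive channels}
For an additive channel let $R_0:=\min_q\{D(q\|P_Z)+c(q)\}$, as in Example~\ref{ex:bsc}.

\begin{theorem}\label{thm:add}
Consider an additive SAS-MAC with $R\ge\nu>0$ and $0<\alpha\le R_0$. The triple $(R,\alpha,\nu)$ lies in the capacity region if and only if~\eqref{eq:add} holds. For the binary channel of Example~\ref{ex:bsc}, the same is true with $\alpha\le R_0$ replaced by $\alpha\le2\nu$. Thus, for that channel and all $R\ge\nu>0$, $\alpha>0$, the capacity region is given by~\eqref{eq:cap} if $\nu<\alpha/2$ and by~\eqref{eq:add} if $\nu\ge\alpha/2$.
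\end{theorem}

\begin{proof}
The triples that violate~\eqref{eq:add} form an open set, so the converse follows from Theorem~\ref{thm:users}.

Suppose~\eqref{eq:add} holds. Taking $q=P_Z$ and $\ell$ large shows that $\nu<\alpha$. After an arbitrarily small decrease of $\nu$, the inequality in~\eqref{eq:add} is strict whenever $D(q\|P_Z)\le\nu_\ell$. We verify~\eqref{eq:coll} for uniform $P$.

Fix $V$ with $u(V)\ge0$ and a set $S$ of size $s\ge1$. Under $V$, let $q$ be the law of $Z=Y-\sum_{j}X_j$, and let $q^\circ$ be the law of $Z^\circ=Y-\sum_{j\notin S}X_j$. Define the nonnegative numbers
\[
\Delta:=\ell\log|\Y|-H(X_{[\ell]}|Z),\qquad\Delta^\circ:=(\ell-s)\log|\Y|-H(X_{S^c}|Z^\circ).
\]
The chain rule gives
\begin{gather*}
u(V)=\nu_\ell-D(q\|P_Z)-\Delta,\qquad u(V_{-S})=\nu_{\ell-s}-D(q^\circ\|P_Z)-\Delta^\circ,\\
J_V(S)=c(q)-c(q^\circ)+\Delta-\Delta^\circ .
\end{gather*}
Given $(X_{S^c},Y)$, the vector $X_S$ is determined by $Z$ and $s-1$ of its entries. Hence $J_V(S)\ge c(q)$, which implies $\Delta\ge c(q^\circ)$. Since $\alpha\le R_0$,
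\[
u(V_{-S})\le\alpha-D(q^\circ\|P_Z)\le c(q^\circ)\le\Delta .
\]
So the left side of~\eqref{eq:coll} is at most
\[
s\big(R+u(V)+\Delta\big)\le\ell\big(R+\nu_\ell-D(q\|P_Z)\big)<c(q)\le J_V(S).
\]

For the binary channel it remains to show that~\eqref{eq:add} and $R\ge\nu$ imply $2\nu\le R_0$. The minimum defining $R_0$ is attained at $q_c=\sqrt\delta/(\sqrt\delta+\sqrt{1-\delta})$. If $d(q_c\|\delta)<\nu$, the constraint with $\ell=1$ gives $2\nu\le R+\nu\le R_0$.

Otherwise $2\nu\le2d(q_c\|\delta)$, and it suffices to show $d(q_c\|\delta)\le d(q_c\|\frac12)=c(q_c)$. This inequality was observed numerically in~\cite{TTV}. To prove it, let $\varphi(x)=\log(1+e^x)$ and $x_0=\frac12\log\frac{1-\delta}\delta$. The log-odds of $\delta$, $q_c$ and $\frac12$ are $-2x_0$, $-x_0$ and $0$. Taylor's formula gives
\[
d(q_c\|\tfrac12)-d(q_c\|\delta)=\int_0^{x_0}(x_0-x)\big(\varphi''(-x_0+x)-\varphi''(-x_0-x)\big)\,dx\ge0,
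\]
because $\varphi''$ increases on $(-\infty,0]$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:end}
For $R\ge\nu$, the collision-free SAS-MAC is described by one exponent $E(Q_i)$ per user. On symmetric channels of positive capacity, collisions do not prevent reliable decoding at any ratio $\nu/\alpha<1$, provided the exponents are small enough. For the binary additive channel with $R\ge\nu$, each collision size $\ell$ contributes one explicit family of constraints.

Two gaps remain. The first is the range $R<\nu$. There, two users can be exchanged without changing their messages, and the second condition in~\eqref{eq:inner} guards against this event. We have no matching converse when that condition is active. At $M=1$ the question contains bee identification. The second gap concerns collisions on general channels. Condition~\eqref{eq:coll} involves correlated input types, and we do not know whether better codes can avoid them.

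\appendix
\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}
(a) Round $nP(x)$ up for every letter except a most likely one, which receives the remainder. Then $P'\ge(1-\epsilon_n)P$ with $\epsilon_n=|\X|^2/n$. Both conditional divergences and the mutual information are nonnegative and concave in $P$. So each of them at $P'$ is at least $1-\epsilon_n$ times its value at $P$. Hence
\[
E(P',Q)\ge(1-\epsilon_n)E(P,Q)-\epsilon_n(\alpha+R)\ge E(P,Q)-\epsilon_n(\log|\X|+\alpha+R).
\]

(b) Let $V^*$ be a minimizer. For each $x$, choose $y_x$ in the support of $V^*(\cdot|x)$ with the largest $Q(y_x|x)$. Round $nP(x)V^*(y|x)$ down for $y\ne y_x$, and give the remainder to $y_x$. The joint distribution moves by $O(1/n)$, its support does not grow, and $\E[-\log Q(Y|X)]$ does not increase. All entropies change by $o(1)$, uniformly. If $\E[-\log Q_\star(Y)]$ was finite, it changes by $O(1/n)$, since $Q_\star$ is fixed. Thus the objective in~\eqref{eq:E} increases by at most $o(1)$.

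\subsection{Proof of~\eqref{eq:phi}}\label{app:phi}
Every type in the pattern has $u\ge-\epsilon$, so~\eqref{eq:coll} applies with slack $\eta$. Put $\kappa:=\nu-\theta+2\epsilon$. It is nonnegative for large $n$, because $k\le2K$. Call a block $t$ \emph{regular} if $u(V_t)\ge\theta-2\epsilon$ and $u(V_t')\ge\theta-2\epsilon$.

Let $t$ be regular, let $V$ be either of its types, and let $s=|S|\ge1$. Since $0\le\theta\le u(V)+2\epsilon$, the two parts of~\eqref{eq:coll} give
\begin{align}
\gamma(V,S)&=sR+u(V)+(s-1)\theta-J_V(S)\le-\eta+2L\epsilon,\label{eq:g1}\\
\gamma(V,S)+\gamma(V_{-S},\emptyset)&=sR+u(V)+u(V_{-S})+(s-2)\theta-J_V(S)\le-\eta+2L\epsilon.\label{eq:g2}
\end{align}
We claim that
\begin{equation}\label{eq:g3}
\gamma(V_t,S_t)+\gamma(V_t',S_t')\le-\eta+2L\epsilon+\big(\one\{b_t^-\ge1\}+\one\{b_t^+\ge1\}\big)\kappa .
\end{equation}
If $S_t$ and $S_t'$ are both nonempty, this follows from~\eqref{eq:g1}. Otherwise we may assume by symmetry that $S_t'=\emptyset$. There are two cases.
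\begin{itemize}
\item Suppose $b_t^-\ge1$. Then $a_t^+\ge1$ by~\eqref{eq:order}, so $S_t\ne\emptyset$ and~\eqref{eq:g1} applies to $(V_t,S_t)$. Also $\ell_t'\ge1$, so $\gamma(V_t',\emptyset)\le\nu-\theta\le\kappa$.
\item Suppose $b_t^-=0$. Then $U_t'=\emptyset$, so $a_t^-=0$, and $b_t^+=0$ by~\eqref{eq:order}. Thus $S_t=U_t$, which is nonempty because $t$ is affected. Moreover $V_t'=(V_t)_{-S_t}$, so~\eqref{eq:g2} applies.
\end{itemize}
This proves~\eqref{eq:g3}.

By~\eqref{eq:order},
\[
\one\{b_t^-\ge1\}+\one\{a_t^+\ge2\}\le a_t^+,\qquad\one\{b_t^+\ge1\}+\one\{a_t^-\ge2\}\le a_t^- .
\]
Combine these with~\eqref{eq:order}, \eqref{eq:lambda} and~\eqref{eq:g3}. For a regular block,
\[
\Phi_t\le-\eta+2L\epsilon+(a_t^++a_t^-)(\kappa+\theta-R)\le-\eta+6L\epsilon=-\eta/2,
\]
where the second inequality uses $R\ge\nu$ and $a_t^\pm\le L$.

A type with $u<\theta-2\epsilon$ occurs at most $ke^{-n\epsilon}$ times in each of the two lists of types. So at most $ke^{-n\epsilon+o(n)}$ blocks are not regular. For these, $\Phi_t$ is at most a constant that depends only on $L,R,\alpha$ and $\epsilon$, because $u\le\alpha$ and $J\ge0$. Summing over $t$ gives~\eqref{eq:phi}.

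\subsection{Proof of Lemma~\ref{lem:occ}}\label{app:occ}
Let $N_j$ count the sets of $j$ users that share a block. Then $\E N_j=\binom KjA^{1-j}=\Theta(e^{n\nu_j})$. The events for disjoint sets are independent. For two intersecting sets with union of size $j$, both events occur with probability $A^{1-j}$. Since $\nu_j$ decreases in $j$,
\[
\mathrm{Var}\,N_\ell=O\Big(\sum_{j=\ell}^{2\ell-1}e^{n\nu_j}\Big)=O(e^{n\nu_\ell}).
\]
Thus $N_\ell/\E N_\ell\to1$ in probability. Markov's inequality gives $N_{\ell+1}/\E N_\ell\to0$ in probability. At least $N_\ell-(\ell+1)N_{\ell+1}$ blocks hold exactly $\ell$ users, and the lemma follows.

\end{document}
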